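# Energy-constrained private and quantum capacities with a prepared environment: a sharp threshold for noiseless transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the initial state of the environment can make a bosonic channel as good as a noiseless one. We consider a Gaussian unitary interaction with four invertible transfer blocks, a Gibbs energy observable that dominates the photon number, and an energy budget above the ground energy. The environment state is independent of the message, can be entangled across channel uses, and can have arbitrarily large finite energy. Privacy is required against the full complementary channel. We first show that a random environment state protects any input subspace of small enough dimension, with no encoding. We then prove that the quantum and private capacities reach their noiseless value, the entropy of the Gibbs state, if and only if this entropy is at most an explicit log-determinant of the interaction. For a beam splitter with transmissivity $\eta\in(0,1)$ and $N>0$ input photons per mode, the condition is $g(N)\le\log_2[(1-\eta)/\eta]$, where $g(N)$ is the thermal entropy. Environments that are product across channel uses never reach the noiseless value. For the beam splitter, we also find the optimal entanglement-assisted capacity at every input energy when $\eta\le1/11$. Below its threshold, with the environment limited to $N_e$ photons per mode, we determine its quantum and private capacities up to an error that vanishes as $N$ and $\eta N_e$ grow.

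## I. Introduction

The quantum capacity of a channel is the largest rate at which it can carry qubits with vanishing error. The private capacity is the corresponding rate for classical bits that stay hidden from the environment. For optical channels, realistic versions of both quantities must limit the energy of the sender. Wilde and Qi [1] developed the general theory of such energy-constrained capacities. For a beam splitter of transmissivity $\eta$, with vacuum at its second port and $N$ input photons per mode, both capacities equal

$$\max\{g(\eta N)-g((1-\eta)N),0\},\qquad g(x)\equiv(x+1)\log_2(x+1)-x\log_2x. \tag{1}$$

This vanishes for $\eta\le1/2$, whereas a noiseless mode has capacity $g(N)$.

In [1, Section XI], Wilde and Qi pointed to two settings that their framework covers but in which they could only estimate capacities: non-Gaussian environment states, as in [2], and energy observables other than the photon number. In a device such as a transducer, the state at the second port is a design choice. It is therefore natural to ask how much the best environment state can achieve for a given energy observable and budget.

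A helper who only prepares the environment was introduced in [3]. Oskouei, Mancini, and Winter [4] treated Gaussian unitaries, obtaining regularized formulas and evaluating them for Gaussian helper states. Lami, Plenio, Giovannetti, and Holevo [5] discovered that non-Gaussian environments give a positive quantum capacity for every $\eta>0$. At $N=1/2$ they proved a rate of $5\times10^{-6}$ in general and $0.0244$ for small $\eta$, against the ceiling $g(1/2)\approx1.377$. Entanglement-assisted versions appear in [6]. Wang and Jiang [7] found perfect transmission schemes using ideal grid states, for which the sender needs infinite energy, and studied finite-energy approximations (see also [8]). The upper bounds in [9, 10] depend on the energy and entropy of a given environment state. As far as we know, the optimum over all environment states had not been determined for any $\eta\in(0,1)$ and $0<N<\infty$.

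Here we characterize exactly when this optimum is the noiseless capacity. Suppose that the environment can be entangled across channel uses and has no fixed energy bound. For a beam splitter with $\eta\in(0,1)$ and $N>0$, the optimal quantum and private capacities equal $g(N)$ if and only if

$$\eta\le\frac1{1+2^{g(N)}}. \tag{2}$$

With one photon per mode, the noiseless rate of two qubits per mode is thus achievable for every $\eta\le1/5$ and for no $\eta\in(1/5,1)$. The ceiling $1.377$ mentioned above is reached for all $\eta\le0.277$.

Our general results assume a nondegenerate Gaussian unitary (Definition 1) and an energy constraint obeying Condition 1. They involve a single number $\Lambda$, which equals $\log_2[(1-\eta)/\eta]$ for the beam splitter. After giving background and definitions in Sections II and III, we proceed as follows.

- Section IV shows that any $d$-dimensional input subspace can be recovered with entanglement fidelity arbitrarily close to $1/(1+d\,2^{-\Lambda})$, or better (Theorem 1).
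- Section V develops converse bounds that hold uniformly over the environment state, its energy, and the number of channel uses.
- Section VI proves the main result, Theorem 2: the capacities equal the Gibbs entropy if and only if that entropy is at most $\Lambda$. Theorem 3 shows that product environments always fall short of it.
- Section VII treats the beam splitter. In the memoryless model of [5], the optimal capacity tends to $g(N)$ as $\eta\to0$ (Corollary 2). For $\eta\le1/11$, the optimal entanglement-assisted capacity is $g(N)+\min\{g(N),\Lambda\}$ (Theorem 4). When (2) holds, Theorem 5 gives the asymptotically exact trade-off between the energies of sender and environment.

Section VIII lists open questions. In particular, we do not determine the unassisted capacities above the threshold.

The random choice in Section IV is a decoupling argument of the kind used for entanglement of assistance [11] and quantum multiple-access channels [12], with the helper acting as a sender of rate zero. The main difficulty lies in the converse. The number $\Lambda$ does not bound the logarithm of the dimension of a correctable subspace, as the ideal grid states of [7] show. The converse must therefore use the fact that a code at the noiseless rate is close to a Gibbs state of full rank, and it must do so without any bound on the energy of the environment.

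## II. Quantum information preliminaries

### A. Entropies and information

We use the conventions of [1, Section II] for the entropy $H$, binary entropy $h_2$, relative entropy $D$, and squared fidelity $F$. Logarithms are to base two. For a channel $\mathcal T$, the symbols $I(\rho,\mathcal T)$ and $I_c(\rho,\mathcal T)$ denote its mutual and coherent information. We need the following standard facts (see [1, 15]).

1. The Holevo quantity $H(\mathbb E\,\omega)-\mathbb E H(\omega)$ of an ensemble is non-negative and does not increase under a channel. It is at most $h_2(p)$ for two states with weights $p$ and $1-p$. If the ensemble is produced by measuring another system $A$, it is at most $H(A)$.
2. The function $I(\rho,\mathcal T)$ lies in $[0,2H(\rho)]$, is concave in $\rho$, and is convex in $\mathcal T$. It bounds the output Holevo quantity of every ensemble with average $\rho$.
3. All states satisfy $1-F(\rho,\omega)\le D(\rho\Vert\omega)$.

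### B. Bosonic systems and Gaussian unitaries

A system of $k$ modes has a vector $\hat r$ of $2k$ quadratures, each with vacuum variance $1/2$, and a total photon number $\hat n$. A state with mean photon number at most $kN$ has entropy at most $kg(N)$, with equality for the thermal state $\theta_N^{\otimes k}$.

We write $\omega_z$ for the state $\omega$ displaced by $z\in\mathbb R^{2k}$. For displacements of system $A$,

$$\int(\omega_{RA})_z\,\frac{dz}{(2\pi)^k}=\omega_R\otimes I_A \tag{3}$$

in the weak sense. The characteristic function of $\rho$ is $\chi_\rho(\xi)\equiv\operatorname{Tr}\{\rho e^{i\xi\cdot\hat r}\}$, and the outcome of heterodyne detection has characteristic function $\chi_\rho(\xi)e^{-|\xi|^2/4}$.

Let $h$ denote differential entropy relative to $dz/(2\pi)^k$. The Berezin–Lieb inequalities [16] state that

$$h(x')\le H(\rho)\le h(x). \tag{4}$$

Here $x$ is the heterodyne outcome of $\rho$. The lower bound applies when $\rho$ is a mixture of coherent states whose random center $x'$ has a bounded density and finite variance.

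Let $U$ be a Gaussian unitary from the sender's system $A$ and the environment input $S$ to the receiver's system $B$ and the environment output $E$. Each has $m$ modes, and

$$\hat r_B=X_B\hat r_A+Z_B\hat r_S,\qquad \hat r_E=X_E\hat r_A+Z_E\hat r_S. \tag{5}$$

Displacements of the inputs propagate to the outputs by the same linear rule. We refer to this property as covariance.

**Definition 1.** The unitary $U$ is *nondegenerate* if $X_B,Z_B,X_E,Z_E$ are invertible. In this case we set

$$\Lambda\equiv\log|\det Z_B|-\log|\det Z_E|. \tag{6}$$

All unitaries $U$ below are nondegenerate. For $U^{\otimes n}$, the quantity in (6) is $n\Lambda$. A beam splitter has $X_B=Z_E=\sqrt\eta\,I_2$ and $Z_B=-X_E=\sqrt{1-\eta}\,I_2$, so that $\Lambda=\log[(1-\eta)/\eta]$.

**Lemma 1.** *Let $\omega_{RBE}$ result from applying $U$ to $\psi_{RA}\otimes\sigma_S$. Then*

$$\omega_{RE}\le\frac{\Vert\sigma\Vert_\infty}{|\det Z_E|}\,\psi_R\otimes I_E,$$

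*and the same holds with $B$ in place of $E$.*

**Proof.** Fix a vector $|v\rangle$ of $RE$. There is a positive operator $T$ on $S$ such that $\langle v|\omega_{RE}|v\rangle=\operatorname{Tr}\{T\sigma\}$ for every $\sigma$. Covariance and two applications of (3) give

$$\operatorname{Tr}T=\int\operatorname{Tr}\{T\sigma_z\}\frac{dz}{(2\pi)^m}=\int\langle v|(\omega_{RE})_{Z_Ez}|v\rangle\frac{dz}{(2\pi)^m}=\frac{\langle v|\psi_R\otimes I_E|v\rangle}{|\det Z_E|}.$$

Now use $\operatorname{Tr}\{T\sigma\}\le\Vert\sigma\Vert_\infty\operatorname{Tr}T$. The argument for $B$ is identical. ∎

## III. Energy-constrained capacities with a prepared environment

As in [1], a Gibbs observable is a positive operator $G$ with $\operatorname{Tr}e^{-\beta G}<\infty$ for every $\beta>0$, and $\overline G_n$ is its average over $n$ systems.

**Condition 1.** The operator $G$ is a Gibbs observable on $A$ with $\hat n\le c(G+I)$ for some constant $c$. The budget $P$ is finite and exceeds the least eigenvalue of $G$.

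Examples of such observables are $\hat n$, $\hat n^2$, and $\sum_j\omega_j\hat a_j^\dagger\hat a_j$ with all $\omega_j>0$. Let $\gamma\propto e^{-\beta G}$ be the Gibbs state of mean energy $P$. It is faithful, meaning that it has no zero eigenvalue.

Call a state $\rho$ of $A^n$ *admissible* if $\operatorname{Tr}\{\overline G_n\rho\}\le P$. Such a state has at most $c(P+1)$ photons per use on average, and

$$0\le D(\rho\Vert\gamma^{\otimes n})\le nH(\gamma)-H(\rho). \tag{7}$$

An *environment state* is any state $\sigma$ of $S^n$ with finite mean photon number. Applying $U^{\otimes n}$ to $\rho\otimes\sigma$ defines a channel $\mathcal N_\sigma$ from $A^n$ to $B^n$ and a channel $\mathcal M_\sigma$ from $A^n$ to $E^n$. For pure $\sigma$ these are complementary, and

$$I(\rho,\mathcal N_\sigma)=H(\rho)+I_c(\rho,\mathcal N_\sigma),\qquad I(\rho,\mathcal M_\sigma)=H(\rho)-I_c(\rho,\mathcal N_\sigma), \tag{8}$$

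where $I_c(\rho,\mathcal N_\sigma)=H(\mathcal N_\sigma(\rho))-H(\mathcal M_\sigma(\rho))$.

**Definition 2.** The capacities $Q_H$ and $P_H$ are defined by the quantum and private codes with uniform energy constraint of [1, Section III], with $\mathcal N^{\otimes n}$ replaced by $\mathcal N_\sigma$. The state $\sigma$ is chosen together with the code. The eavesdropper holds the complementary output $\tilde E$, consisting of $E^n$ and a purification of $\sigma$. We also set

$$C_H^{\rm ea}\equiv\sup_{n,\sigma}\ \sup_{\rho\ \text{admissible}}\frac1nI(\rho,\mathcal N_\sigma). \tag{9}$$

By Holevo's theorem [17], (9) is the entanglement-assisted classical capacity per use, optimized over the environment. By convexity in the channel, it suffices to take $\sigma$ pure in (9).

The code conversions in [1, Propositions 2 and 3] make no use of the tensor-power form of the channel, so they apply here. The first turns entanglement transmission codes with vanishing error at energy $P'<P$ into quantum codes at energy $P$, with the same asymptotic rate. The second turns quantum codes into private codes with the same energy and asymptotic rate.

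**Proposition 1.** *Under Condition 1,*

$$Q_H\le P_H\le\tfrac12C_H^{\rm ea}\le H(\gamma).$$

**Proof.** The first inequality is the second code conversion. The last follows from Fact 2 and (7). For the middle one we use an argument of [18].

Consider a private code with $M$ codewords $\rho^j$, average $\bar\rho$, and error $\varepsilon$, and let $J$ be a uniform message. The Fano and Alicki–Fannes–Winter inequalities give, as in the proof of [1, Theorem 3],

$$(1-2\varepsilon)\log M\le\Gamma+h_2(\varepsilon)+g(\varepsilon),\qquad\Gamma\equiv I(J;B^n)-I(J;\tilde E). \tag{10}$$

All entropies involved are finite, and

$$\Gamma=I_c(\bar\rho,\mathcal N_\sigma)-\mathbb E\,I_c(\rho^J,\mathcal N_\sigma)\le I_c(\bar\rho,\mathcal N_\sigma)+\mathbb E H(\rho^J),$$

$$\Gamma\le I(J;B^n)\le H(\bar\rho)-\mathbb E H(\rho^J).$$

The first line uses $I_c(\rho,\mathcal N_\sigma)\ge-H(\rho)$, and the second uses Fact 1. Their sum is $2\Gamma\le I(\bar\rho,\mathcal N_\sigma)\le nC_H^{\rm ea}$. Substituting in (10) gives the claim. ∎

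## IV. Achievability of the noiseless rate

Fix a $d$-dimensional input subspace and a maximally entangled state $\Phi_{RA}$ on it. Let $\mathcal K$ be the subspace of $S$ with at most $K$ photons. Denote its dimension by $L$ and its maximally mixed state by $\pi$, and put $r\equiv L|\det Z_E|$. We write $\omega^\sigma_{RBE}$ for the output of $U$ on $\Phi_{RA}\otimes\sigma$.

**Lemma 2.** *If $\sigma$ is a Haar-random pure state in $\mathcal K$, then*

$$\mathbb E\operatorname{Tr}\{(\omega^\sigma_{RE})^2\}\le\frac1r\left(\frac1d+2^{-\Lambda}\right).$$

**Proof.** Let $\mathbb F_Y$ swap two copies of a system $Y$. The purity in question is the expectation of $\mathbb F_{RE}$ in two copies of $\omega^\sigma$, and

$$\mathbb E\,\sigma^{\otimes2}=\frac L{L+1}(I+\mathbb F_S)\pi^{\otimes2}.$$

Since $\mathbb F_{RA}\Phi^{\otimes2}=\Phi^{\otimes2}$, we can replace $\mathbb F_S$ by $\mathbb F_{RAS}$. Conjugation by $U^{\otimes2}$ turns this into $\mathbb F_{RBE}$, and $\mathbb F_{RE}\mathbb F_{RBE}=\mathbb F_B$. Hence

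$$\mathbb E\operatorname{Tr}\{(\omega^\sigma_{RE})^2\}=\frac L{L+1}\left[\operatorname{Tr}\{(\omega^\pi_{RE})^2\}+\operatorname{Tr}\{(\omega^\pi_B)^2\}\right].$$

By Lemma 1, the two purities on the right are at most $1/(dr)$ and $2^{-\Lambda}/r$. ∎

**Theorem 1.** *For every nondegenerate $U$ and every $d$-dimensional input subspace,*

$$\sup_{\sigma,\mathcal D}F\big(\Phi_{RA},(\operatorname{id}_R\otimes\,\mathcal D\circ\mathcal N_\sigma)(\Phi_{RA})\big)\ge\frac1{1+d\,2^{-\Lambda}},$$

*where the supremum is over pure environment states $\sigma$ and decoding channels $\mathcal D$.*

**Proof.** We first show that $\omega_E^\pi$ has an almost flat spectrum for large $K$. Put $\rho=\Phi_A$. By (5) and the Plancherel formula,

$$r\operatorname{Tr}\{(\omega_E^\pi)^2\}=\int\big|\chi_\rho(X_E^TZ_E^{-T}\xi)\big|^2\,\nu_K(d\xi),\qquad\nu_K(d\xi)\equiv L|\chi_\pi(\xi)|^2\frac{d\xi}{(2\pi)^m}. \tag{11}$$

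The measure $\nu_K$ is a probability measure. Its Fourier transform at $z$ is $L\operatorname{Tr}\{\pi\pi_z\}$, which differs from one by at most $\Vert\pi-\pi_z\Vert_1$.

Write the displacement by $z$ as $e^{i\hat q}$, with $\hat q$ linear in the quadratures. The commutator $[\hat q,\pi]$ connects only the sectors with $K$ and $K+1$ photons. The first of these has dimension $Lm/(K+m)$. The commutator therefore has rank $O(L/K)$ and norm $O(\sqrt K/L)$, and for fixed $z$ we get

$$\Vert\pi-\pi_z\Vert_1\le\Vert[\hat q,\pi]\Vert_1=O(K^{-1/2}).$$

By Lévy's continuity theorem, $\nu_K$ converges weakly to the point mass at zero. So (11) tends to one as $K\to\infty$.

By Lemma 1, the eigenvalues $\lambda_j$ of $\omega_E^\pi$ are at most $1/r$, and we have just shown that $\sum_j\lambda_j(1-r\lambda_j)\to0$. Fix $\delta\in(0,1)$ and let $\Pi$ project onto the eigenvalues that are at least $(1-\delta)/r$. Then $\operatorname{Tr}\Pi\le r/(1-\delta)$, and Markov's inequality gives $\operatorname{Tr}\{\Pi\omega_E^\pi\}\to1$.

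For pure $\sigma$, Uhlmann's theorem provides a decoder whose fidelity is at least

$$F\!\left(\omega^\sigma_{RE},\frac{I_R\otimes\Pi}{d\operatorname{Tr}\Pi}\right)=\frac{\big(\operatorname{Tr}\sqrt{\Pi\omega^\sigma_{RE}\Pi}\,\big)^2}{d\operatorname{Tr}\Pi}\ge\frac{(\operatorname{Tr}\{\Pi\omega^\sigma_E\})^3}{d\,\operatorname{Tr}\Pi\,\operatorname{Tr}\{(\omega^\sigma_{RE})^2\}}.$$

The inequality uses Hölder's inequality in the form $(\operatorname{Tr}T)^3\le(\operatorname{Tr}\sqrt T)^2\operatorname{Tr}T^2$. The function $x^3/y$ is jointly convex for $x\ge0$ and $y>0$. By Jensen's inequality and Lemma 2, the average of the right side over $\sigma$ is at least

$$\frac{(1-\delta)(\operatorname{Tr}\{\Pi\omega_E^\pi\})^3}{1+d\,2^{-\Lambda}}.$$

Let $K\to\infty$ and then $\delta\to0$. ∎

**Corollary 1.** *Under Condition 1, $Q_H\ge\min\{H(\gamma),\Lambda\}$.*

**Proof.** We may assume $\Lambda>0$. Take $0<R_0<\min\{H(\gamma),\Lambda\}$. By continuity, some Gibbs state $\gamma'$ of energy $P''<P$ has entropy greater than $R_0$. Choose $P'\in(P'',P)$.

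For large $n$, the typical eigenvectors of $\gamma'^{\otimes n}$ span a space of dimension at least $2^{nR_0}$ on which $\overline G_n\le P'$. Apply Theorem 1 to $U^{\otimes n}$ and a subspace of this space of dimension $\lfloor2^{nR_0}\rfloor$. The entanglement fidelity tends to one because $R_0<\Lambda$. The first code conversion gives $Q_H\ge R_0$. ∎

## V. Converse bounds for arbitrary environment states

### A. Reduction to tensor-power inputs

The next result lets us replace a nearly optimal input by $\gamma^{\otimes n}$. It combines Marton's telescoping argument, in its quantum form [13], with Shirokov's version of the Alicki–Fannes–Winter method [14]. The additional step is to use covariance to remove all dependence on $\sigma$.

**Proposition 2.** *Let $\mathcal T$ be $\mathcal N_\sigma$ or $\mathcal M_\sigma$. Suppose that states $\rho$ of $A^n$ and $\tau$ of $A$ have at most $N$ photons per use on average, and that $D(\rho\Vert\tau^{\otimes n})\le n\epsilon$. Then*

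$$\big|H(\mathcal T(\rho))-H(\mathcal T(\tau^{\otimes n}))\big|\le c_m\,n\,[(1+N)\epsilon]^{1/4},$$

*where $c_m$ depends only on $m$.*

**Proof.** Define $f(\omega)\equiv H(\mathcal T(\omega))$ on states of $A^n$ with finite mean photon number. By covariance, $f$ is invariant under displacements. By Fact 1, every ensemble satisfies

$$0\le f(\mathbb E\,\omega)-\mathbb Ef(\omega)\le H(\mathbb E\,\omega)-\mathbb EH(\omega). \tag{12}$$

Let $\mathcal R_i$ reset $A_i$ to the vacuum, and put $f_i(\omega)\equiv f(\omega)-f(\mathcal R_i(\omega))$.

*A bound on $f_i$.* Suppose that $\omega$ has mean photon number $N'$ in $A_i$, and put $b\equiv mg(1+N'/m)$. We claim that

$$|f_i(\omega)|\le3b. \tag{13}$$

Let $\omega'$ result from heterodyning $A_i$ and preparing the coherent state $|x\rangle$ given by the outcome. This is the same channel as a Gaussian random displacement that adds one photon per mode. The states $\omega$ and $\omega'$ agree outside $A_i$. So (12), subadditivity, and the Araki–Lieb inequality give

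$$0\le f(\omega')-f(\omega)\le H(\omega')-H(\omega)\le2b.$$

Let $\omega^x$ be the conditional state of the other systems. Then

$$\omega'=\mathbb E\,|x\rangle\langle x|\otimes\omega^x,\qquad\mathcal R_i(\omega)=\mathbb E\,|0\rangle\langle0|\otimes\omega^x.$$

By displacement invariance, $f$ has the same average $\bar f$ on these two ensembles. The second has Holevo quantity at most $H(A_i)_\omega\le b$, by Fact 1. The first has Holevo quantity at most $b+H(A_i)_{\omega'}\le2b$. Thus (12) yields

$$0\le f(\omega')-\bar f\le2b,\qquad0\le f(\mathcal R_i(\omega))-\bar f\le b.$$

Combining the three estimates proves (13).

*Telescoping.* Put $\rho^{(i)}\equiv\rho_{A_1\cdots A_i}\otimes\tau^{\otimes(n-i)}$. Since $\mathcal R_i(\rho^{(i)})=\mathcal R_i(\rho^{(i-1)})$,

$$f(\rho)-f(\tau^{\otimes n})=\sum_{i=1}^n\big[f_i(\rho^{(i)})-f_i(\rho^{(i-1)})\big]. \tag{14}$$

Let $\delta_i^2\equiv1-F(\rho^{(i)},\rho^{(i-1)})$. Fact 3 and the chain rule give

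$$\sum_i\delta_i^2\le\sum_iD(\rho^{(i)}\Vert\rho^{(i-1)})=D(\rho\Vert\tau^{\otimes n})\le n\epsilon. \tag{15}$$

*A single term.* Fix $i$ with $\delta\equiv\delta_i>0$. Choose purifications $\phi$ and $\psi$ of $\rho^{(i)}$ and $\rho^{(i-1)}$ with fidelity $1-\delta^2$. Then $\phi-\psi=\delta(\zeta_+-\zeta_-)$ for pure states $\zeta_\pm$ in their span.

On that span, the smaller eigenvalue of $\phi+\psi$ is $1-\sqrt{1-\delta^2}\ge\delta^2/2$. Hence $\zeta_\pm\le2(\phi+\psi)/\delta^2$. The marginals of $\zeta_\pm$ on $A^n$ therefore have finite mean photon number. In $A_i$ this number is at most $2(N_i+N)/\delta^2$, where $N_i$ is the mean photon number of $\rho_{A_i}$.

By (12), $f_i$ deviates from being affine by at most $h_2(p)$ on a mixture with weights $p$ and $1-p$. Apply this to the marginals of both sides of $(\phi+\delta\zeta_-)/(1+\delta)=(\psi+\delta\zeta_+)/(1+\delta)$. Using (13) and $(1+\delta)h_2(\delta/[1+\delta])=g(\delta)$, we obtain

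$$\begin{aligned}\big|f_i(\rho^{(i)})-f_i(\rho^{(i-1)})\big|&\le6m\delta\,g\!\left(1+\frac{2(N_i+N)}{m\delta^2}\right)+2g(\delta)\\&\le c'_m\big[\delta^2(1+N_i+N)\big]^{1/4}.\end{aligned}$$

The second inequality holds because $g(x)=O(x^{1/4})$ for $x\ge1$ and $g(x)=O(\sqrt x)$ for $x\le1$. Finally, sum over $i$ in (14), using (15), the bound $\sum_iN_i\le nN$, and the concavity of $(x,y)\mapsto(xy)^{1/4}$. ∎

### B. Information leaked by tensor-power inputs

Let $\sigma^{(s)}$ denote $\sigma$ after a Gaussian random displacement with variance $s$ in each quadrature. After enough smoothing, the entropy of $B^n$ exceeds that of $E^n$ by little more than $n\Lambda$.

**Lemma 3.** *There are constants $s_0$ and $c_U$, depending only on $U$, with the following property. For $s\ge s_0$, every environment state $\sigma$ of $S^n$, and every $\rho$ with at most $N$ photons per use on average,*

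$$H(\mathcal N_{\sigma^{(s)}}(\rho))-H(\mathcal M_{\sigma^{(s)}}(\rho))\le n\left[\Lambda+\frac{c_U(1+N)}s\right].$$

**Proof.** Let $x$ and $y$ be independent heterodyne outcomes of $\rho$ and $\sigma$, and let the blocks in (5) act on each use. Comparing characteristic functions shows the following for large $s$.

- The heterodyne outcome of $B^n$ is distributed as $X_Bx+Z_B(y+u_B)$.
- The state of $E^n$ is the mixture of coherent states centered at $X_Ex+Z_E(y+u_E)$.

Here $u_B$ and $u_E$ are centered Gaussian vectors, independent of $x$ and $y$, with respective covariance matrices per use

$$sI+\tfrac12Z_B^{-1}(I-X_BX_B^T-Z_BZ_B^T)Z_B^{-T},\qquad sI-\tfrac12Z_E^{-1}(I+X_EX_E^T+Z_EZ_E^T)Z_E^{-T}.$$

Both matrices lie between $(s-a)I$ and $(s+a)I$ for some $a>0$ depending only on $U$. Take $s_0=2a$, and let $u$ be an independent Gaussian vector with covariance $(s-a)I$.

Adding an independent vector cannot decrease differential entropy. So (4) gives

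$$H(E^n)\ge n\log|\det Z_E|+h(y+u),\qquad H(B^n)\le n\log|\det Z_B|+h(y+u+v).$$

The vector $v$ is the sum of $Z_B^{-1}X_Bx$ and an independent Gaussian vector with covariance at most $2aI$. Hence $\mathbb E|v|^2\le c'_Un(1+N)$. Moreover,

$$h(y+u+v)-h(y+u)=I(v;y+u+v)\le I(v;u+v)\le\frac{\mathbb E|v|^2\log e}{2(s-a)}.$$

The first inequality is data processing, and the second is the capacity bound for additive Gaussian noise. Since $s-a\ge s/2$, the lemma follows. ∎

**Proposition 3.** *Let $\tau$ be a faithful state of $A$ with finite mean photon number and $H(\tau)>\Lambda$. There is $\kappa>0$ such that, for every $n$ and every pure environment state $\sigma$ of $S^n$,*

$$I(\tau^{\otimes n},\mathcal M_\sigma)\ge\kappa n.$$

**Proof.** Put $\epsilon\equiv(H(\tau)-\Lambda)/3$ and $\ell\equiv I(\tau^{\otimes n},\mathcal M_\sigma)$. Fix $s\ge s_0$ so that the error term in Lemma 3 is at most $\epsilon$. Then

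$$\begin{aligned}nH(\tau)-\ell&=H(\mathcal N_\sigma(\tau^{\otimes n}))-H(\mathcal M_\sigma(\tau^{\otimes n}))\\&\le H(\mathcal N_{\sigma^{(s)}}(\tau^{\otimes n}))-H(\mathcal M_\sigma(\tau^{\otimes n}))\\&\le n(\Lambda+\epsilon)+H(\mathcal M_{\sigma^{(s)}}(\tau^{\otimes n}))-H(\mathcal M_\sigma(\tau^{\otimes n}))\\&=n(\Lambda+\epsilon)+I(z_1\cdots z_n;E^n),\end{aligned} \tag{16}$$

where $z_i$ is the random displacement of $S_i$. The first equality is (8). The first inequality uses covariance and concavity of entropy, and the second is Lemma 3. The last equality uses covariance again.

The $z_i$ are independent, so the chain rule implies

$$I(z_1\cdots z_n;E^n)\le\sum_iI\big(z_i;E^n\mid(z_j)_{j\ne i}\big). \tag{17}$$

In the $i$th term, the displacements with $j\ne i$ act as known unitaries on $E^n$ and can be dropped. Displacing $S_i$ by $z_i$ has the same effect on $E^n$ as displacing $A_i$ by $X_E^{-1}Z_Ez_i$.

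Let $\mathcal M_i$ be the channel from $A_i$ to $E^n$ obtained from $\mathcal M_\sigma$ by fixing all other inputs to $\tau$. Let $\bar\tau$ be the average of the displaced states $\tau_{X_E^{-1}Z_Ez_i}$. This state has finite entropy and does not depend on $i$, $n$, or $\sigma$. By Fact 2, the $i$th term of (17) is at most $I(\bar\tau,\mathcal M_i)$.

Since $\tau$ is faithful, Lemma 5 in the appendix provides a constant $C$, independent of the channel, such that

$$I(\bar\tau,\mathcal M_i)\le C\,I(\tau,\mathcal M_i)+\epsilon.$$

Let $R_i$ purify the $i$th copy of $\tau$. These systems are independent, and so

$$\sum_iI(\tau,\mathcal M_i)=\sum_iI(R_i;E^n)\le I(R_1\cdots R_n;E^n)=\ell.$$

Substituting in (16) gives $nH(\tau)-\ell\le n(\Lambda+2\epsilon)+C\ell$. The claim holds with $\kappa=\epsilon/(1+C)$. ∎

## VI. Threshold for noiseless quantum and private communication

We can now establish the main result.

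**Theorem 2.** *Let $U$ be a nondegenerate Gaussian unitary, and let $G$ and $P$ satisfy Condition 1, with Gibbs state $\gamma$. If $H(\gamma)\le\Lambda$, then*

$$Q_H=P_H=\tfrac12C_H^{\rm ea}=H(\gamma).$$

*If $H(\gamma)>\Lambda$, then*

$$\Lambda\le Q_H\le P_H\le\tfrac12C_H^{\rm ea}<H(\gamma).$$

**Proof.** Proposition 1 and Corollary 1 give everything except the strict inequality.

Suppose that $C_H^{\rm ea}=2H(\gamma)$. For each $\epsilon>0$, there are then $n$, an admissible $\rho$, and a pure $\sigma$ with

$$H(\rho)+I_c(\rho,\mathcal N_\sigma)\ge n[2H(\gamma)-\epsilon].$$

Each term on the left is at most $nH(\gamma)$, so each is at least $n[H(\gamma)-\epsilon]$. By (7), $D(\rho\Vert\gamma^{\otimes n})\le n\epsilon$. Apply Proposition 2 to both output entropies, with $N=c(P+1)$. Together with (8), this gives

$$\frac1nI(\gamma^{\otimes n},\mathcal M_\sigma)\le\epsilon+2c_m[(1+N)\epsilon]^{1/4}. \tag{18}$$

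The right side tends to zero with $\epsilon$. By Proposition 3, this is impossible if $H(\gamma)>\Lambda$. ∎

Correlations between the environment inputs are needed to reach the noiseless value.

**Theorem 3.** *Under the assumptions of Theorem 2, restrict the environment to product states $\sigma_1\otimes\cdots\otimes\sigma_n$. The resulting quantum and private capacities are strictly less than $H(\gamma)$, whatever the value of $\Lambda$.*

**Proof.** Suppose otherwise. The proofs of Proposition 1 and Theorem 2 then give (18) for every $\epsilon>0$, with a pure product state $\sigma$. The left side of (18) is now the average of the numbers $I(\gamma,\mathcal M_{\sigma_i})$. So there is a sequence of pure single-use states $\sigma$ along which $I(\gamma,\mathcal M_\sigma)\to0$.

Choose a faithful thermal state $\tau$ with $H(\tau)>\Lambda$. By Lemma 5, $I(\tau,\mathcal M_\sigma)\to0$ along the same sequence. This contradicts Proposition 3 with $n=1$. ∎

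## VII. Application to beam splitters

### A. Special cases: single-mode and multi-mode channels

For a single beam splitter with $G=\hat n$ and budget $N>0$, Theorem 2 gives the criterion (2). For the observable $\hat n^2$ considered in [1, Section XI], one replaces $g(N)$ by the entropy of the distribution $p_k\propto e^{-\beta k^2}$ on $k\ge0$ with second moment $P$.

For $m$ parallel beam splitters with transmissivities $\eta_j\in(0,1)$ and $G=\sum_j\omega_j\hat a_j^\dagger\hat a_j$, the criterion becomes

$$\sum_jg(N_j)\le\sum_j\log\frac{1-\eta_j}{\eta_j},\qquad N_j\equiv\frac1{e^{\beta\omega_j}-1},$$

where $\beta$ is fixed by $\sum_j\omega_jN_j=P$. Only the sums matter. A mode with $\eta_j>1/2$ never reaches its noiseless rate alone, but it does so when used together with a sufficiently lossy mode.

In the rest of this section, $U$ is a single beam splitter, $G=\hat n$, and the budget is $N>0$. We write $t^2\equiv\eta/(1-\eta)=2^{-\Lambda}$. The first consequence concerns the memoryless model of [5].

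**Corollary 2.** *With the supremum taken over single-mode environment states,*

$$\lim_{\eta\to0}\ \sup_\sigma Q(\mathcal N_\sigma,\hat n,N)=g(N),$$

*where $Q$ is the energy-constrained quantum capacity of [1].*

**Proof.** Let $\rho_d$ be $\theta_N$ truncated to the first $d$ number states and normalized. Fix $d$ and let $\eta\to0$. Theorem 1 gives $\sigma$ and $\mathcal D$ such that $\mathcal D\circ\mathcal N_\sigma$ converges to the identity channel on this $d$-dimensional space. By data processing,

$$I_c(\rho_d,\mathcal N_\sigma)\ge I_c(\rho_d,\mathcal D\circ\mathcal N_\sigma)\to H(\rho_d).$$

By [1, Theorem 2], the coherent information of an admissible input is an achievable rate whenever the output entropy is bounded on admissible inputs, as it is here. Now let $d\to\infty$. The upper bound is Proposition 1. ∎

The next two subsections use the following lower bound. Put $N_E\equiv(1-\eta)N+\eta N_e$.

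**Lemma 4.** *Let $N_e>0$, and let $\rho_n$ be maximally mixed on the subspace of $A^n$ with at most $nN$ photons. Then $H(\rho_n)/n\to g(N)$, and there are pure states $\sigma_n$ with at most $nN_e$ photons such that*

$$\liminf_{n\to\infty}\frac1nI_c(\rho_n,\mathcal N_{\sigma_n})\ge\min\{g(N),\Lambda\}+g(N_e)+\log\eta-g(N_E).$$

**Proof.** Apply Lemma 2 to $U^{\otimes n}$ with $K=\lfloor nN_e\rfloor$. Counting number states gives $(\log d)/n\to g(N)$ and $(\log L)/n\to g(N_e)$. Since $H(\omega)\ge-\log\operatorname{Tr}\omega^2$, some pure $\sigma_n$ satisfies

$$H(B^n)=H(RE^n)\ge\log L+n\log\eta+\min\{\log d,n\Lambda\}-1.$$

The input has zero mean. So $E^n$ has at most $nN_E$ photons on average, and $H(E^n)\le ng(N_E)$. ∎

### B. Entanglement-assisted capacity at all energies

**Theorem 4.** *For a beam splitter with $0<\eta\le1/11$ and any $N>0$,*

$$C_H^{\rm ea}=g(N)+\min\left\{g(N),\log\frac{1-\eta}\eta\right\}.$$

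*In particular, $Q_H\le P_H\le\frac12[g(N)+\Lambda]$ in this range.*

**Proof.** For the lower bound, combine (8) with Lemma 4 and let $N_e\to\infty$, so that $g(N_e)+\log\eta-g(N_E)\to0$. Proposition 1 gives $C_H^{\rm ea}\le2g(N)$. It remains to show that every admissible $\rho$ and every pure $\sigma$ satisfy

$$H(B^n)-H(E^n)\le n\Lambda+ng(N)-H(\rho). \tag{19}$$

Adjoin independent systems $T_1$ and $T_2$, each in the state $\theta_N^{\otimes n}$. For nonzero $v\in\mathbb R^3$, put $\hat r_v\equiv v_1\hat r_{A^n}+v_2\hat r_{T_1}+v_3\hat r_{T_2}$. Let $[v]$ and $Y_v$ be the $n$-mode systems with quadratures $\hat r_v/|v|$ and $(\hat r_{S^n}+\hat r_v)/\sqrt{1+|v|^2}$, respectively.

The entropy $H([v])$ is at most $ng(N)$ and depends only on $v_1^2/|v|^2$. For orthogonal $v$ and $w$, the joint entropy of $[v]$ and $[w]$ depends only on the plane that they span. Define

$$\varphi(v)\equiv H(Y_v)+n\log(1+|v|^2).$$

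With $e_1,e_2,e_3$ the standard basis, we have $B^n=Y_{te_1}$ and $E^n=Y_{-e_1/t}$. So (19) is equivalent to

$$\varphi(te_1)\le\varphi(-e_1/t)+ng(N)-H(\rho). \tag{20}$$

*The cost of a projection.* For nonzero orthogonal $v$ and $w$, we claim that

$$\varphi(v)\le\varphi(v+w)+I([v];[w]). \tag{21}$$

This is a consequence of the generalized subadditivity inequalities of [19], and we include a direct argument. The system $Y_{v+w}$ is the output of a beam splitter with inputs $Y_v$ and $[w]$, in which $Y_v$ has weight $\lambda=(1+|v|^2)/(1+|v+w|^2)$.

Compare the actual input state $\omega$ with $\theta_M^{\otimes n}\otimes\omega_{[w]}$. By Lemma 1, the output for the latter has norm at most $[\lambda(M+1)]^{-n}$. Monotonicity of relative entropy gives, as $M\to\infty$,

$$-H(Y_v\mid[w])+n\log(M+1)+o(1)\ge-H(Y_{v+w})+n\log[\lambda(M+1)].$$

This is (21) with $I(Y_v;[w])$ on the right. Since $S^n$ is independent of $A^nT_1T_2$, data processing gives $I(Y_v;[w])\le I([v];[w])$, which proves the claim.

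*Three projections.* Put

$$x\equiv\frac{2e_1+e_2}{\sqrt5},\qquad u(\vartheta)\equiv x\sin\vartheta+e_3\cos\vartheta,\qquad H_x\equiv H([x]).$$

First project $-e_1/t$ onto $u(-\pi/6)$, obtaining $v'=u(-\pi/6)/(\sqrt5\,t)$. The plane spanned by $v'$ and the remainder contains $e_1$, so its entropy is $H(\rho)+ng(N)$. The squared first coordinate of $u(-\pi/6)$ is $1/5$. That of the normalized remainder is therefore $4/5$, and the remainder has entropy $H_x$. By (21),

$$\varphi(v')\le\varphi(-e_1/t)+H_x-H(\rho).$$

Next project $v'$ onto $u(\vartheta)$ for some $\vartheta\in(0,\pi/6]$, obtaining $v''$. This projection takes place in the plane spanned by $x$ and $e_3$, whose entropy is $H_x+ng(N)$. By (21),

$$\varphi(v'')\le\varphi(v')+ng(N)-H_x.$$

The first coordinate of $v''$ is $\frac2{5t}\cos(\vartheta+\pi/6)\sin\vartheta$, which takes every value in $(0,1/(10t)]$. The assumption on $\eta$ says that $t^2\le1/10$, so we can choose $\vartheta$ to make this coordinate equal to $t$.

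Finally project $v''$ onto $e_1$. The remainder involves only $T_1$ and $T_2$ and is independent of $A^n$. Hence $\varphi(te_1)\le\varphi(v'')$. On adding the three inequalities, $H_x$ cancels and we obtain (20). ∎

### C. Environments with limited energy

Let $Q_H(N_e)$ and $P_H(N_e)$ denote the capacities when $\sigma$ may contain at most $nN_e$ photons on average. Define $\mu$ by

$$\frac1\mu\equiv\frac1N+\frac{1-\eta}{\eta N_e}.$$

**Theorem 5.** *For a beam splitter with $g(N)\le\log[(1-\eta)/\eta]$ and $\mu\ge1$,*

$$\log(e\mu)-\frac1\mu\le Q_H(N_e)\le P_H(N_e)\le\log(e\mu)+\frac4{\sqrt\mu}.$$

**Proof.** The assumption implies $\eta<1/2$. We use the elementary bounds $\log(ex)\le g(x)\le\log(e[x+1/2])$.

For achievability, apply [1, Theorem 2] to the block channels $\mathcal N_{\sigma_n}$ of Lemma 4. Since $\mu=\eta NN_e/N_E$,

$$Q_H(N_e)\ge g(N)+g(N_e)+\log\eta-g(N_E)\ge\log(e\mu)-\log\!\left(1+\frac1{2N_E}\right).$$

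The lower bound follows because $N_E=(1-\eta)(N+t^2N_e)\ge2\mu$.

For the converse, consider a private code, and let $R$ purify its average input $\bar\rho$. The message $J$ can be generated by measuring $R$. Let $y$ be the outcome of heterodyning $E^n$. The quantity $\Gamma$ in (10) satisfies

$$\Gamma\le I(J;B^ny)-I(J;y)=I(J;B^n\mid y)\le H(R\mid y),$$

by data processing and Fact 1.

A beam splitter maps coherent states to coherent states. When computing $H(R\mid y)$, we may therefore take $y=x-tx_S$ after rescaling, where $x$ and $x_S$ are independent heterodyne outcomes of $A^n$ and $S^n$. Let $x'$ be $x$ plus independent Gaussian noise of variance $\nu$ per quadrature. Conditioning reduces entropy, and $x'$ depends on $R$ and $y$ only through $x$. Thus

$$H(R\mid y)=H(R\mid x'y)+I(R;x'\mid y)\le H(R\mid x')+I(x;x'\mid y). \tag{22}$$

The measurement that produces $x'$ has elements $\Theta_{x'}$, where $\Theta\equiv\theta_\nu^{\otimes n}$. The conditional state of $R$ therefore has the same entropy as the normalization of $\Theta^{1/2}\bar\rho_{-x'}\Theta^{1/2}$. By (3), these states average to $\Theta$. Concavity gives $H(R\mid x')\le ng(\nu)$.

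For the second term in (22), put $\alpha\equiv N/(N+t^2N_e)$. The average variance per quadrature of $x-\alpha y$ is at most

$$(1-\alpha)^2(N+1)+\alpha^2t^2(N_e+1)\le\mu+1.$$

The Gaussian maximum-entropy bound then gives $I(x;x'\mid y)\le n\log(1+[\mu+1]/\nu)$. Choosing $\nu=\sqrt\mu$, we find

$$\frac\Gamma n\le\log(e\mu)+\log\!\left(1+\frac1{2\sqrt\mu}\right)+\log\!\left(1+\frac1{\sqrt\mu}+\frac1\mu\right)\le\log(e\mu)+\frac4{\sqrt\mu}.$$

The upper bound now follows from (10). ∎

## VIII. Conclusion

For nondegenerate Gaussian interactions and energy constraints obeying Condition 1, we have found exactly when a prepared environment of unrestricted finite energy restores the noiseless quantum and private capacities. This happens if and only if the Gibbs entropy is at most $\Lambda$, and it never happens with product environments. For a beam splitter with $\eta<1/2$, the threshold $\Lambda$ is the unconstrained quantum capacity of the pure-loss channel from the environment port to the receiver.

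Several questions remain. Above the threshold, our bounds leave the unassisted capacities between $\Lambda$ and $\frac12[g(N)+\Lambda]$ when $\eta\le1/11$. We do not know the largest range of $\eta$ for which Theorem 4 holds, and we have not treated interactions with singular blocks. Our environment states are random and our decoders come from Uhlmann's theorem, so it would also be useful to find efficiently implementable schemes that reach the threshold.

## Appendix: Mutual information at a faithful input

The following lemma says that a channel revealing little about one faithful input reveals little about any fixed input of finite entropy.

**Lemma 5.** *Let $\tau$ be a faithful state, $\omega$ a state of finite entropy, and $\epsilon>0$. There is a constant $C$ such that every channel $\mathcal T$ satisfies*

$$I(\omega,\mathcal T)\le C\,I(\tau,\mathcal T)+\epsilon.$$

**Proof.** Abbreviate $I(\cdot)\equiv I(\cdot,\mathcal T)$. This function is concave and non-negative, so for states $\rho$ and $\rho'$,

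$$\rho\le a\rho'\quad\Longrightarrow\quad I(\rho)\le aI(\rho'). \tag{23}$$

Let $\Pi$ project onto eigenvectors for the $k$ largest eigenvalues of $\tau$, the least of which is $\lambda_k>0$. Write $\Pi\omega\Pi=(1-p)\omega^0$ and $\Pi^\perp\omega\Pi^\perp=p\,\omega^1$, with $\omega^0$ and $\omega^1$ states. Put $\omega'\equiv(1-p)\omega^0+p\,\omega^1$. Then $\omega\le2\omega'$ and $\omega^0\le\tau/\lambda_k$.

Purify $\omega'$ as $\sum_j\sqrt{p_j}\,|j\rangle_J|j\rangle_{J'}|\omega^j\rangle_{RA}$, with $(p_0,p_1)=(1-p,p)$, and call the channel output $E$. The chain rule gives

$$I(\omega')=I(J;E)+I(R;E\mid J)+I(J';E\mid JR).$$

The middle term is $\sum_jp_jI(\omega^j)$. The first is at most $h_2(p)$, and the last is at most $H(J'\mid J)+H(J')\le h_2(p)$. Using (23) twice, together with Fact 2, we obtain

$$I(\omega)\le\frac2{\lambda_k}I(\tau)+4pH(\omega^1)+4h_2(p).$$

As $k\to\infty$, we have $p\to0$ and $\omega^0\to\omega$. Concavity of entropy, applied to a system purifying $\omega$, gives $(1-p)H(\omega^0)+pH(\omega^1)\le H(\omega)$. Lower semicontinuity of entropy then forces $pH(\omega^1)\to0$. So we can choose $k$, independently of $\mathcal T$, such that the last two terms sum to at most $\epsilon$. ∎
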